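# FedRAW Revisited: A Two-Line Proof of the Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRAW is an asynchronous federated learning method that averages buffered client models with weights favoring rare labels. Its main theorem, due to Bajpai, Saxena, Lalanda, and Vega, bounds the average squared gradient by three vanishing terms and a staleness term $C_{\mathrm{drift}}\sigma^2\tau_{\max}^2$. The original proof is a perturbed-iterate descent analysis whose estimates give $C_{\mathrm{drift}}\ge24$. We prove the theorem in two lines, with no added assumption and with $C_{\mathrm{drift}}=1$, which is the best absolute constant. The proof is short because the staleness term is at least the assumed gradient bound. We also treat a finer inequality from the original supplement, in which the drift bound is a free parameter. Under three conditions used implicitly there, it follows by applying Cauchy–Schwarz to a single server update. Without them it can fail.

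## Impact Statement

A convergence bound is easier to interpret when one can see which assumptions produce it. The FedRAW bound comes from bounded gradients and normalized weights alone. It is therefore valid for every arrival pattern and step size, but it cannot by itself certify that training makes progress. This observation does not affect the experimental evidence for the method.

## I. Introduction

Buffered asynchronous federated learning (FL) lets a server revise its model without waiting for slow clients. Those clients then have less effect on the model, which matters when they hold labels that few others have. Bajpai et al. [1] introduced FedRAW to offset this effect. It keeps one buffer entry per client and weights the entries by label rarity.

Theorem 1 of [1] bounds the gradient of an influence-weighted objective along the FedRAW iterates. Its proof applies the descent lemma and estimates staleness, local drift, gradient noise, and buffer fluctuation separately. It then absorbs several terms using the step-size condition and telescopes.

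This raises the question studied here: *how much of that analysis does the bound require?* The triangle inequality turns out to suffice. Our contributions are:

- We prove Theorem 1 of [1] in two lines from a subset of its assumptions, with $C_{\mathrm{drift}}=1$.
- We prove a stronger, per-iterate version of the drift-sensitive inequality in the supplement of [1], under the conditions used there. The proof needs neither descent nor telescoping.
- We show by explicit instances that the constant $1$ is optimal, that the drift-sensitive inequality needs an unlisted condition, and that the theorem does not extend to zero staleness.

## II. Related Work

### A. Analyses of Buffered Asynchronous FL

FedBuff [2] was analyzed using the perturbed-iterate method of Mania et al. [3], and FedFa [4] adapted that analysis to a sliding window. Toghani and Uribe [5] removed the bounded-gradient assumption for FedBuff. The bounds stated in these papers vanish under suitable step sizes. The analysis of FedRAW [1] follows the same plan but retains a non-vanishing term, and our proof starts from that difference.

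### B. Dependence Between Arrivals and Iterates

Mania et al. [3] and Leblond et al. [6] pointed out that asynchronous analyses often tacitly treat the arriving index as independent of the iterate. Koloskova et al. [7] questioned the uniform-arrival assumption of FedBuff, and Sun et al. [8] studied participation that is correlated over time. Our Proposition 3 is an instance of this known difficulty.

### C. Bounding Gradients by Displacement

Solving an update rule for its gradient is a familiar device. For example, Angelopoulos et al. [9] use it to control average gradients in online learning. Our Theorem 2 applies it to an average of stale models.

The original proof is the only earlier proof of the FedRAW theorem that we know. Table I compares it with ours.

**Table I. The original argument and the present ones.**

| Argument | Conditions used (Section IV) | Descent and telescoping | Quantity bounded |
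|---|---|---|---|
| Original [1] | A1–A9, step size, implicitly C1–C3 | Yes | Time average |
| Theorem 1 | A3, A5, normalized weights | No | Every iterate |
| Theorem 2 | A1–A8, step size, C1–C3 | No | Every iterate |

## III. The FedRAW Iteration

We recall the model of [1], writing $\theta^t,\eta_q,\alpha,\beta$ for its $\theta_g^t,\eta_\ell^{(q)},\alpha(Q),\beta(Q)$.

### A. Local Training

There are $m$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$. At step $t$, the buffer $B_t$ holds models from $K$ distinct clients. The entry of client $i$ has staleness $\tau_i(t)$ and results from $Q$ stochastic gradient steps:

$$
y_{i,0}=\theta^{t-\tau_i(t)},\qquad y_{i,q+1}=y_{i,q}-\eta_q\,g_{i,q}\quad(0\le q<Q).
$$

Here $g_{i,q}$ is a stochastic gradient of $F_i$ at $y_{i,q}$, and $\theta^s=\theta^0$ for $s<0$. The rates $\eta_q$ are positive. Put $\alpha=\sum_q\eta_q$ and $\beta=\sum_q\eta_q^2$, so that $\alpha^2\le Q\beta$ by Cauchy–Schwarz.

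### B. Weighted Aggregation

Given fixed nonnegative rarity scores $S_i$, the server computes

$$
\theta^{t+1}=\sum_{i\in B_t}w_i\,y_{i,Q},\qquad w_i=\frac{S_i}{\sum_{j\in B_t}S_j}. \tag{1}
$$

We set $w_i=0$ for $i\notin B_t$.

## IV. Analysis

### A. The Bound under Bounded Staleness

*Assumptions.* We follow the numbering of [1, Sec. S-VIII.B].

- **A1, A2.** Stochastic gradients are unbiased and have variance at most $\sigma_\ell^2$.
- **A3.** At every point, $\|\nabla F_i\|^2\le G$ for all $i$ and $\frac1m\sum_i\|\nabla F_i-\nabla f\|^2\le\sigma_g^2$, where $f=\frac1m\sum_iF_i$.
- **A4.** Each $\nabla F_i$ is $L$-Lipschitz.
- **A5.** $1\le\tau_i(t)\le\tau_{\max}$.
- **A6.** Arrivals are stationary, so the law of $B_t$ does not depend on $t$.
- **A7.** Each local step draws a new mini-batch, independently of the buffer and the local iterate. Given the buffer, different clients have independent noise.
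- **A8.** $\mathbb E\|\theta^t-\theta^{t-\tau}\|^2\le\Psi$ for all $t$ and $\tau\le\tau_{\max}$, where $\Psi=\mathcal O(Q\tau_{\max}^2\beta\sigma^2)$.
- **A9.** For fixed $\theta$, the variance of $\sum_iw_i\nabla F_i(\theta)$ is at most $\sigma_B^2\le4\rho G$.

Here $\sigma^2=\sigma_\ell^2+\sigma_g^2+G$ and $\rho=K\sup_t\sum_iw_i^2$. The *step-size condition* is $\eta_qQ\le1/(4L)$ for all $q$. It implies $L\alpha\le1/4$.

*Influence-weighted objective.* Let $\pi_i=\mathbb E[w_i]$ and $\bar F=\sum_i\pi_iF_i$. By (1), the $\pi_i$ are nonnegative and sum to one. With $\bar F^\star=\bar F(\theta^0)-\inf\bar F$, define

$$
M_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\bar F(\theta^t)\|^2,
$$

$$
V_T=\frac{8\bar F^\star}{\alpha T}+24L^2Q\beta(\tau_{\max}^2+1)\sigma^2+\rho\,\frac{8L\beta}{\alpha}\Big(\frac{\sigma_\ell^2}{K}+4G\Big).
$$

Theorem 1 of [1] asserts that, under A1–A9 and the step-size condition,

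$$
M_T\le V_T+C_{\mathrm{drift}}\,\sigma^2\tau_{\max}^2,\qquad C_{\mathrm{drift}}=\mathcal O(1). \tag{2}
$$

**Theorem 1 (FedRAW bound).** *Under the assumptions above, (2) holds for all $T\ge1$ with $C_{\mathrm{drift}}=1$, and hence with any larger constant. The step-size condition is not needed.*

*Proof.* For every $\theta$, the triangle inequality, A3, and $\tau_{\max}\ge1$ from A5 give

$$
\|\nabla\bar F(\theta)\|^2\le\Big(\sum_i\pi_i\|\nabla F_i(\theta)\|\Big)^2\le G\le\sigma^2\le\sigma^2\tau_{\max}^2 .
$$

Put $\theta=\theta^t$, take expectations, average over $t$, and add $V_T\ge0$ on the right. $\square$

### B. Comparison with the Original Constant

Because (2) leaves $C_{\mathrm{drift}}$ in order notation, we check that Theorem 1 has not enlarged it. The derivation in [1, Sec. S-VIII.I] ends with $M_T\le V_T+8C_D\Psi/\alpha$. The estimates in Lemma 1 of [1] give $C_D=1/\alpha+L/2+L/2$. Its final inequality is therefore

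$$
M_T\le V_T+\frac{8(1+L\alpha)\Psi}{\alpha^2}. \tag{3}
$$

The drift bound is set to $\Psi=3Q\tau_{\max}^2\beta\sigma^2$ in [1, Sec. S-VIII.F].

**Proposition 1 (Size of the original constant).** *With this value of $\Psi$, inequality (3) is (2) with $C_{\mathrm{drift}}\ge24$.*

*Proof.* Substitution gives $C_{\mathrm{drift}}=24(1+L\alpha)Q\beta/\alpha^2$, and $Q\beta\ge\alpha^2$. $\square$

Thus Theorem 1 proves the main theorem of [1] in full, with a smaller constant. Nothing below is needed for that conclusion.

### C. The Bound under Small Drift

One may ask for more, namely (3) for *every* $\Psi$ satisfying A8. The bound $M_T\le G$ already gives this when $\Psi\ge\alpha^2G/8$. For smaller $\Psi$, the listed assumptions are insufficient (Proposition 3), so we make explicit what else the original proof uses.

*Implicit conditions.* Fix $t$ and put $v=\nabla\bar F(\theta^t)$. Conditionally on the whole run, draw a client $I$ with probabilities $w_i$. The conditions are:

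- **C1.** $\mathbb E\langle v,\nabla F_I(\theta^t)\rangle=\mathbb E\|v\|^2$.
- **C2.** $\sum_q\eta_q\,\mathbb E\langle v,\,g_{I,q}-\nabla F_I(y_{I,q})\rangle=0$.
- **C3.** $\mathbb E\|y_{I,0}-\theta^t\|^2\le\Psi$.

Section S-VIII.E of [1] uses C1 to discard the buffer fluctuation and C2 to discard the gradient noise. Lemma 1 of [1] uses C3, which is A8 at the random lag $\tau_I(t)$. All three hold if the buffer, lags, and mini-batches of step $t$ are drawn independently of $\theta^0,\dots,\theta^t$.

**Theorem 2 (Drift-sensitive bound).** *Assume A1–A8, C1–C3, and $L\alpha\le1/4$. Then, for every $t$,*

$$
\mathbb E\|\nabla\bar F(\theta^t)\|^2\le\frac{8\Psi}{\alpha^2}+3L^2\alpha^2\sigma^2. \tag{4}
$$

*In particular, (3) holds.*

The proof is in Supplementary Section S-I.

**Remarks.** *(i) Rarity weights.* Neither proof involves $\rho$. Both use only that the weights form a probability vector. *(ii) Initialization.* Neither proof evaluates the objective, so the term containing $\bar F^\star$ can be deleted from (2) and (3).

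## V. Evaluation on Explicit Instances

Three one-dimensional instances rule out stronger readings of the theorem. They are verified in Supplementary Section S-II.

**Proposition 2 (Optimal constant).** *For each $C<1$, there is an instance satisfying A1–A9 and the step-size condition on which (2) with $C_{\mathrm{drift}}=C$ fails for all large $T$.*

**Proposition 3 (Need for C1).** *There is an instance satisfying A1–A9, C2, C3, and the step-size condition on which (3), with a valid drift bound $\Psi$, fails for all large $T$.*

**Proposition 4 (Need for positive staleness).** *If A5 is replaced by $\tau_i(t)=\tau_{\max}=0$, then (2) can fail even when all other assumptions, C1–C3, and the step-size condition hold.*

So the requirement $\tau_{\max}\ge1$, which [1] assumes and our proof uses, is essential to the statement itself.

## VI. Limitation

The proof of Theorem 1 applies to any sequence of points. Hence (2) does not show that FedRAW approaches a stationary point. Theorem 2 can improve on the bound $G$, but only when the drift is small. Its conditions are also not automatic for a sliding buffer, whose entries persist across steps.

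Our arguments do not address the vanishing bounds of [2], [4], [5]. The arrivals in Propositions 2 and 3 are stationary but not ergodic, so these instances do not exclude better bounds under a mixing assumption.

## VII. Conclusion

The FedRAW convergence bound follows from the triangle inequality, with the optimal constant $C_{\mathrm{drift}}=1$. Its drift-sensitive form follows from one server update, under the conditions implicit in the original analysis. A natural next step is to find arrival conditions under which the gradients of the sliding-buffer algorithm provably vanish.

# Supplementary Material

## S-I. Proof of Theorem 2

Write $\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2}$. By (1), $\theta^{t+1}$ is the conditional mean of $y_{I,Q}$ given the run, and the run determines $v$. Using this fact and then C2 and C1,

$$
\begin{aligned}
\mathbb E\langle v,\,y_{I,0}-\theta^{t+1}\rangle
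&=\sum_q\eta_q\,\mathbb E\langle v,g_{I,q}\rangle\\
&=\alpha\|v\|_{\mathrm{rms}}^2+\sum_q\eta_q\,\mathbb E\big\langle v,\nabla F_I(y_{I,q})-\nabla F_I(\theta^t)\big\rangle .
\end{aligned} \tag{5}
$$

By A1–A3 and A7, $\|g_{I,q}\|_{\mathrm{rms}}^2\le G+\sigma_\ell^2\le\sigma^2$. The triangle inequality, C3, and A8 at lag one then give

$$
\|y_{I,0}-\theta^{t+1}\|_{\mathrm{rms}}\le2\sqrt\Psi,\qquad
\|y_{I,q}-\theta^t\|_{\mathrm{rms}}\le\sqrt\Psi+\alpha\sigma .
$$

We may assume $\|v\|_{\mathrm{rms}}>0$. Apply Cauchy–Schwarz and A4 to (5), and divide by $\alpha\|v\|_{\mathrm{rms}}$:

$$
\|v\|_{\mathrm{rms}}\le\frac{2\sqrt\Psi}{\alpha}+L\big(\sqrt\Psi+\alpha\sigma\big)\le\frac94\,\frac{\sqrt\Psi}{\alpha}+L\alpha\sigma .
$$

Since $(a+b)^2\le\frac32a^2+3b^2$ and $\frac32\cdot\frac{81}{16}<8$, squaring proves (4). Finally, $3L^2\alpha^2\sigma^2\le3L^2Q\beta\sigma^2\le V_T$, so averaging (4) over $t$ gives (3). $\blacksquare$

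## S-II. Verification of the Instances

Throughout, $d=K=L=1$, $S_i=1$, $\sigma_\ell=0$, and $\theta^0=0$. Thus $\rho=1$, and A1, A2, A7, and C2 are immediate. A9 follows from A3.

### A. A Common Arrival Process

For Propositions 2 and 3, take $Q=G=1$ and a rate $\eta\le1/4$. There are $n$ pairs of clients, and both members of pair $j$ have objective $\phi_j$. Each $\phi_j$ below is $1$-smooth, is bounded below, and satisfies $|\phi_j'|\le1$. We may therefore take $\sigma_g^2\le1$.

Choose one client uniformly at random, and let $J$ be its pair. This client and its partner arrive alternately forever. Each restarts from the model produced by its own last arrival. The process is stationary, every lag equals $\tau_{\max}=1$, and $\bar F=\frac1n\sum_j\phi_j$. The iterates are

$$
\theta^t=x_{\lceil t/2\rceil},\qquad x_0=0,\qquad x_{k+1}=x_k-\eta\,\phi_J'(x_k).
$$

Consecutive iterates differ by at most $\eta$, so A8 and C3 hold with $\Psi=\eta^2$. Moreover,

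$$
\lim_{T\to\infty}V_T=48\eta^2\sigma^2+32\eta\le56\eta. \tag{6}
$$

### B. Proof of Proposition 2

Let $c(x)=\min\{1,\max\{0,2n+1-x\}\}$ and

$$
\phi_j'(x)=-\min\{c(x),\,|x-2j|\},\qquad j=1,\dots,n.
$$

Each $\phi_j$ is nonincreasing and eventually constant, hence bounded below. At any $x$, at most one derivative differs from $-c(x)$, and it differs by at most $1$. So A3 holds with $\sigma_g^2=1/n$.

The recursion is $x_{k+1}=x_k+\eta\min\{1,2J-x_k\}$, so $x_k$ increases to $2J$. Since $\bar F'(2J)=-(1-1/n)$, we have $M_T\to(1-1/n)^2$. By (6), the right side of (2) has limit at most $56\eta+C(1+1/n)$. This is smaller when $n$ is large and $\eta$ is small. $\blacksquare$

### C. Proof of Proposition 3

Take $n=2$ and $\phi_2(x)=\phi_1(-x)$. Let $\phi_1'$ interpolate linearly between the points $(-1,-1)$, $(0,-\eta)$, and $(1,0)$, and extend it by constants outside $[-1,1]$.

If $J=1$, then $x_{k+1}=x_k+\eta^2(1-x_k)$, so $x_k\to1$ in steps of length at most $\eta^2$. The case $J=2$ is the mirror image. Thus A8 and C3 hold with $\Psi=\eta^4$. Since $|\bar F'(\pm1)|=1/2$, we have $M_T\to1/4$.

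By (6), the right side of (3) has limit at most $56\eta+8(1+\eta)\eta^2$. This is below $1/4$ for $\eta=10^{-3}$. $\blacksquare$

### D. Proof of Proposition 4

Take two clients indexed by $s=\pm1$, and let $F_s'(x)$ be $x-s$ clipped to $[-2,2]$. These objectives are bounded below and satisfy A3 with $G=4$ and $\sigma_g^2=1$.

At each step, an independent uniformly chosen client $s_t$ trains from $\theta^t$ for $Q=1000$ steps at rate $Q^{-2}$. Then A6, A8, C1, C3, and the step-size condition hold. The last term of (2) is zero, and $V_T\to(120+128)Q^{-2}$.

The rest is the standard stationary-variance calculation for stochastic gradient descent on quadratics. With $r=(1-Q^{-2})^Q\le Q/(Q+1)$, we have $\theta^{t+1}=r\theta^t+(1-r)s_t$. The iterates stay in $[-1,1]$, where $\bar F'(x)=x$. Since $\mathbb E[(\theta^{t+1})^2]=r^2\,\mathbb E[(\theta^t)^2]+(1-r)^2$,

$$
\lim_{T\to\infty}M_T=\frac{1-r}{1+r}\ge\frac1{2Q+1}>\frac{248}{Q^2}.\qquad\blacksquare
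$$
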